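\documentclass[5p]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newproof{proof}{Proof}
\newcommand{\BB}{{\cal B}^{[2]}}

\begin{document}

\title{The Number of Facets of the QAP-Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The QAP-polytope $\BB$ is the convex hull of the matrices $zz^T$, where $z$ is a vectorized $n\times n$ permutation matrix. Aurora and Mehta found $2^{\Theta(n\log n)}$ facets of this polytope. They placed all known facets under one general inequality and proved that other facets exist. We give $2^{\Omega(n^4)}$ facets in closed form, with coefficients in $\{0,\pm1\}$, none of which is an instance of that inequality. We then prove that the total number of facets of $\BB$ is $n^{(3/4+o(1))n^4}$.
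\end{abstract}

\maketitle

\section{Introduction}

For $\sigma\in S_n$ let $P_\sigma$ be its permutation matrix, and let $P^{[2]}_\sigma$ be the $n^2\times n^2$ matrix with entries $(P_\sigma)_{ij}(P_\sigma)_{kl}$. The convex hull $\BB$ of these $n!$ matrices is the {\em second-order Birkhoff polytope}. It is also called the QAP-polytope, since the quadratic assignment problem asks for the minimum of a linear function of $Y\in\BB$. We write $\phi_n$ for its number of facets. Logarithms are to base $2$.

J\"unger and Kaibel \cite{JK,Kai} found the first exponentially large families of facets, given by the box inequalities. Aurora and Mehta \cite{AM} added a family of size $2^{\Theta(n\log n)}$, and Aurora and Tiwary \cite{AT} added another of this order. All of these are instances of one general inequality from \cite{AM}, where it is also shown, without an example, that some facet is not an instance.

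A lower bound on $\phi_n$ also follows from the fact that the Boolean quadric polytope on $\lfloor n/2\rfloor$ variables is a face of $\BB$ \cite{Mak}. This route cannot give more than $2^{O(n^2\log n)}$, because a $d$-dimensional zero-one polytope has $O((d-2)!)$ facets \cite{FKR}. For $\BB$ itself, the same estimate gives $\log\phi_n\le(2+o(1))n^4\log n$.

In this paper we close the gap. In Section \ref{sec:graphs} we write down $2^{n^4/128-O(n^3)}$ facets, indexed by triangle-free graphs, and show that none of them is an instance of the general inequality. In Sections \ref{sec:lower} and \ref{sec:upper} we prove
\[
\log\phi_n=\tfrac34\,n^4\log n+O(n^4\log\log n).
\]
The inequalities used for this lower bound are explicit only on a face of $\BB$. We do not compute their liftings to the whole polytope.

\section{A Description of Facets by Quadratic Functions}

For a finite set $V\subset\mathbb{R}^N$ with at least two points, let $\phi(V)$ be the number of facets of ${\rm conv}\{(v,vv^T)\mid v\in V\}$. If $V$ is the set of permutation matrices, then $\phi(V)=\phi_n$.

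The affine functions on this polytope are the {\em quadratic functions} on $V$, that is, the restrictions of polynomials of degree at most two. Call a quadratic function $f$ {\em extreme} if it is non-negative, is not identically zero, and every quadratic function that vanishes on the zeros of $f$ is a multiple of $f$. This language is used for the cut polytope in \cite{BH}. The following facts are standard. The second holds because a face has no more facets than the polytope.

\begin{observation}\label{obs}
(i) The inequality $f\ge0$ defines a facet if and only if $f$ is extreme. Two extreme functions define the same facet if and only if they are proportional.\\
(ii) If $V'$ is the zero set of a non-negative quadratic function on $V$, then $\phi(V')\le\phi(V)$.\\
(iii) Affinely isomorphic sets have the same value of $\phi$.
\end{observation}

By (ii), imposing any of the following conditions on a set of $0/1$ vectors cannot increase $\phi$: a linear equation (use its square), an equation $ab=0$ between coordinates, or an equation $c=ab$ (use $ab-2ac-2bc+3c$, as in \cite{Ros}). In particular, we may require some coordinates to obey the AND and NOT gates of a circuit.

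\subsection{Packings of Cycles}

Let $\Gamma$ be a set of cycles in $S_n$. Suppose that each $\gamma\in\Gamma$ has a {\em private arc}, meaning a pair $e(\gamma)=(i,\gamma(i))$ with $\gamma(i)\ne i$ that occurs in no other member of $\Gamma$. Let $V_\Gamma\subseteq\{0,1\}^\Gamma$ consist of the incidence vectors of sets of pairwise disjoint cycles. When $\Gamma$ consists of disjoint transpositions, the next lemma is the embedding of \cite{Mak}.

\begin{lemma}\label{cycles}
$\phi(V_\Gamma)\le\phi_n$.
\end{lemma}

\begin{proof}
On permutation matrices $P$ impose the linear equations
\[
P=I+\sum_{\gamma\in\Gamma}P_{e(\gamma)}\,(P_\gamma-I).
\]
Every product of disjoint members of $\Gamma$ satisfies them, since the arcs $e(\gamma)$ are private. Conversely, let $P$ be a solution. Its diagonal is non-negative, so the cycles with $P_{e(\gamma)}=1$ are disjoint, and $P$ is their product. Thus $P\mapsto(P_{e(\gamma)})_\gamma$ is an affine isomorphism from the solutions onto $V_\Gamma$. Now apply Observation \ref{obs}. $\Box$
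\end{proof}

\section{Facets of $\BB$ from Triangle-Free Graphs}\label{sec:graphs}

A {\em cell} is a pair $e=(i,j)\in[n]\times[n]$, and $z_e$ denotes the entry $(P_\sigma)_{ij}$. A {\em line} is a row or a column. Two cells are {\em compatible} if they share no line. A {\em matching} is a set of pairwise compatible cells, and we identify it with its incidence vector.

Let $n\ge14$, $p=\lfloor n/2\rfloor-2$ and $C=[p]\times[p]$. The {\em trace} of a permutation is the matching formed by its cells in $C$.

\begin{observation}\label{extend}
Let $K\cup N$ be a matching, where $K\subseteq C$ and $N$ consists of at most four cells outside $C$. Then some permutation contains $N$ and has trace $K$.
\end{observation}

Indeed, at least $n-p-4\ge p$ columns beyond $p$ are unused. Send the unused rows of $[p]$ to such columns and complete the permutation arbitrarily.

We also need the following averaging lemma (proved in \ref{app:avg}).

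\begin{lemma}\label{avg}
Let $h$ be a polynomial of degree at most $\delta\in\{1,2\}$, viewed as a function on the matrices of bijections $I\to J$. Suppose that this function is unchanged by exchanging two rows outside $I_0\subseteq I$, or two columns outside $J_0\subseteq J$. Then it is given by a polynomial of degree at most $\delta$ in the variables $z_e$, $e\in I_0\times J_0$.
\end{lemma}

The next lemma reduces a facet proof for $\BB$ to one about matchings in $C$. Differences along transpositions, on which it rests, are also the main tool in \cite{AM,AT}.

\begin{lemma}\label{lift}
Let $F$ be an extreme function on the matchings in $C$, with zero set ${\cal Z}$. Suppose that whenever $C'$ is obtained from $C$ by deleting at most four lines, the members of ${\cal Z}$ inside $C'$ affinely span $\mathbb{R}^{C'}$. Then $F\ge0$ defines a facet of $\BB$.
\end{lemma}

\begin{proof}
Call a permutation {\em tight} if its trace is in ${\cal Z}$. Let $h$ be a quadratic function that vanishes on the tight permutations.

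Fix two rows $a,b>p$ and two columns $c,d$, and consider the permutations that contain $(a,c)$ and $(b,d)$. Exchanging rows $a$ and $b$ adds a fixed matrix $\Delta$ to each of them. Hence $L(P)=h(P+\Delta)-h(P)$ is an affine function of $P$. The exchange preserves the trace, so $L$ vanishes on the tight permutations of this set. We claim that it vanishes on the whole set.

Take two further rows beyond $p$, or two further columns beyond $p$, and fix the cells of the permutation in these two lines. Exchanging the two lines then changes $L$ by a constant. The four fixed cells lie outside $C$, so each lies on at most one line that meets $C$. By the hypothesis and Observation \ref{extend}, some tight permutation contains all four. It remains tight after the exchange, so the constant is zero.

By Lemma \ref{avg}, $L$ is therefore an affine function of the variables in $C'=[p]\times([p]\setminus\{c,d\})$. By Observation \ref{extend}, it vanishes on every member of ${\cal Z}$ inside $C'$. These affinely span $\mathbb{R}^{C'}$, which proves the claim.

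So $h$ is unchanged by exchanging two rows beyond $p$. By symmetry the same holds for columns. By Lemma \ref{avg}, $h$ is a quadratic function of the trace. Every matching in $C$ is a trace and $F$ is extreme. Hence $h$ is a multiple of $F$, and $F$ does not vanish on all of $S_n$. $\Box$
\end{proof}

Let $H$ be a graph on the vertex set $C$ in which every edge joins compatible cells. Let $\overline H$ be the set of compatible pairs that are not edges. A $4$-cycle of $H$ is {\em proper} if its four cells form a matching. We call $H$ {\em admissible} if it has the following properties.

\begin{enumerate}
\item $H$ has no triangle, and the two cells of every pair in $\overline H$ have a common neighbour.
\item The edges that lie on proper $4$-cycles form a connected non-bipartite graph on $C$.
\item After the deletion of any four or fewer lines, every remaining cell lies on a proper $4$-cycle of remaining cells.
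\end{enumerate}

\begin{theorem}\label{graphfacet}
For every admissible $H$, the inequality
\begin{equation}\label{graphineq}
\sum_{e\in C}Y_{e,e}-\sum_{\{e,e'\}\in\overline H}Y_{e,e'}\le2
\end{equation}
defines a facet of $\BB$. Different graphs give different facets.
\end{theorem}

\begin{proof}
The slack of (\ref{graphineq}) is
\[
F=2-\sum_{e\in C}z_e+\sum_{\{e,e'\}\in\overline H}z_ez_{e'}.
\]
Given a matching in $C$, remove one cell from each of its pairs in $\overline H$. What remains is a clique of $H$, so it has at most two cells. Hence $F\ge0$. As $H$ has no triangle, $F$ vanishes on every edge, on every three-vertex path with compatible ends, and on every proper $4$-cycle.

In particular, $F$ vanishes on a proper $4$-cycle and on each of its three-element subsets. The differences of these vectors are unit vectors. So property 3 gives the spanning hypothesis of Lemma \ref{lift}.

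It remains to show that $F$ is extreme on the matchings in $C$. Suppose that
\[
h=h_0+\sum_e h_ez_e+\sum_{\{e,e'\}}h_{ee'}z_ez_{e'}
\]
vanishes on the zeros of $F$, the last sum being over compatible pairs. After subtracting a multiple of $F$ we may assume $h_0=0$.

Let $a,b,a',b'$ be a proper $4$-cycle, in this order. Then $h$ vanishes on $\{a',b'\}$, $\{a,a',b'\}$, $\{b,a',b'\}$ and $\{a,b,a',b'\}$. The first and last values minus the middle two equal $h_{ab}$, so $h_{ab}=0$. Since $h$ also vanishes on $\{a,b\}$, we get $h_a=-h_b$. By property 2, $h_e=0$ for all $e$.

Evaluating $h$ on an arbitrary edge $\{e,e'\}$ now gives $h_{ee'}=0$. A pair in $\overline H$ forms a path with a common neighbour, and evaluating $h$ on this path shows that its coefficient is zero too. Thus $h=0$, and Lemma \ref{lift} applies.

Finally, $F(\emptyset)=2$ for every $H$, and a compatible pair is an edge exactly when $F$ vanishes on it. So different graphs give non-proportional functions. $\Box$
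\end{proof}

To count admissible graphs we adapt the folklore construction of many maximal triangle-free graphs, described in \cite{BP}.

\begin{theorem}\label{graphcount}
The inequalities (\ref{graphineq}) define at least $2^{n^4/128-O(n^3)}$ facets of $\BB$.
\end{theorem}

\begin{proof}
Let $n$ be large. Choose disjoint sets $D_0,\dots,D_4$, each consisting of eight diagonal cells of $C$. Their indices are read modulo $5$, and $D$ is their union.

Put $k=\lfloor(p^2-40)/4\rfloor$. Choose $k$ disjoint compatible pairs $\{x_t,x'_t\}$ in $C\setminus D$. This can be done greedily, because at least $2k$ cells always remain and a cell is incompatible with fewer than $2p$ cells. Let $X_0$ be the set of the $x_t$, let $X_1$ be the set of the $x'_t$, and let $X_2$ be the rest of $C\setminus D$. Take the following edges:
\begin{itemize}
\item all pairs between $D_i$ and $D_{i+1}$, for every $i$;
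\item all compatible pairs between $X_i$ and $D_i$, for $i=0,1,2$;
\item all pairs $\{x_t,x'_t\}$;
\item for each $t$ and each $y\in X_2$ compatible with both $x_t$ and $x'_t$, exactly one of $\{y,x_t\}$ and $\{y,x'_t\}$.
\end{itemize}

There is no triangle inside $D$. Each $D_i$ and each $X_i$ is independent, so no triangle meets both $D$ and its complement. A triangle outside $D$ would have the form $x_t,x'_t,y$, which is excluded. Now add edges between compatible cells for as long as no triangle arises. The resulting graph has property 1.

Four lines contain at most four diagonal cells, and any cell is incompatible with at most two diagonal cells. So after four lines are deleted, each remaining cell $e$ is compatible with at least two remaining cells of every $D_i$. If $e\in X_i$, then $e$ forms a proper $4$-cycle with two of these in $D_i$ and one in $D_{i+1}$. If $e\in D_i$, use two in $D_{i+1}$ and one in $D_i$. This proves property 3.

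The edges of the first kind lie on proper $4$-cycles and form a connected non-bipartite graph on $D$. The cycles just found attach every other cell to $D$. This proves property 2.

Different choices of the edges of the last kind give different final graphs, since adding a rejected edge creates a triangle. The number of choices is at least $2^{k(2k-4p)}=2^{p^4/8-O(p^3)}$. Apply Theorem \ref{graphfacet}. $\Box$
\end{proof}

\subsection{Comparison with the Earlier Facets of $\BB$}

On permutation matrices, the general inequality of \cite{AM} reads
\begin{equation}\label{generic}
L(L+1)\ge0,\qquad L=\sum_e n_ez_e-\beta,
\end{equation}
with integers $n_e$ and $\beta$. The facets of \cite{JK,Kai,AM,AT} are all of this form; see \cite[Section 2]{AT}.

The permutations with $L=0$ are determined by an affine basis among them, which has at most $n^2$ members. The same is true for $L=-1$. Hence all instances of (\ref{generic}) together define at most $(n!+1)^{2n^2}=2^{O(n^3\log n)}$ faces. By Theorem \ref{graphcount} they account for a vanishing fraction of the facets. In fact they miss our family entirely.

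\begin{theorem}
No facet of Theorem \ref{graphfacet} is defined by an instance of (\ref{generic}).
\end{theorem}

\begin{proof}
Otherwise $L(L+1)=\lambda F$ on $S_n$ for some $\lambda>0$. Let $e_1,\dots,e_4$ be a proper $4$-cycle. By Observation \ref{extend}, some permutation has this trace and contains the cells $(p+i,p+i)$ for $1\le i\le4$. Exchanging the row of $e_i$ with row $p+i$ removes $e_i$ from the trace.

These four exchanges involve disjoint rows, so the $i$-th changes $L$ by a constant $l_i$ whichever of the others have been made. The mixed second difference of $L(L+1)$ in directions $i\neq j$ is then $2l_il_j$. That of $F$ is $1$ if $e_i,e_j$ are opposite on the cycle and $0$ if they are adjacent. So $l_1l_3\ne0$, $l_2l_4\ne0$ and $l_1l_2=0$, which is impossible. $\Box$
\end{proof}

\section{A Lower Bound on the Number of Facets}\label{sec:lower}

A {\em rank-one system} of order $m$ is a finite set $R$ of triples $(x,y,c)$ with $x,y\in\{0,1\}^m$ and $c\in\mathbb{Z}$. It defines the polyhedron
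\[
Q(R)=\{A\in\mathbb{R}^{m\times m}\mid x^TAy\ge c\ \ \forall (x,y,c)\in R\}.
\]
Our circuits have AND and NOT gates, and their {\em nodes} are the inputs and the gates. We say that $R$ has {\em cost} at most $s$ if it is the set of all outputs of a circuit with at most $s$ nodes. Here $c$ is written as a sign and at most $s$ binary digits.

We first show that about $n^4/(2m^2)$ vertices of $Q(R)$, chosen independently, determine a facet of a face of $\BB$. We then construct a system of small cost with $m^{(3/2-o(1))m^2}$ vertices.

\subsection{From Rank-One Systems to Facets}

The facet numbers in the next lemma multiply as they do in the free sums of \cite{KRSZ}. Castillo and Ferroni \cite{CF} encode large right-hand sides by a few $0/1$ coordinates whose weights are forced by extra tight points. Step 1 below is a version of their device. For faces that encode computations, see \cite{Mak} and the references there.

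\begin{lemma}\label{product}
There is an absolute integer constant $c_0$ with the following property. Let $2\le g\le m$ be integers. Let $R$ be a rank-one system of order $m$ and cost at most $gm$, and let $Q(R)$ have $\nu\ge1$ vertices. If $n\ge(g+c_0)^2m$, then $\phi_n\ge\nu^{\Pi}$, where
\[
\Pi=\binom g2 g^2(g^2-2)(g^2-3)\,m^2 .
\]
\end{lemma}

\begin{proof}
{\em Step 1: the right-hand sides.} Let $c$ be written with $\ell$ digits, $1\le\ell\le gm$. Let $w\in\mathbb{Z}^{3\ell}$ have the entries $2^k,2^k,-2^k$ for $0\le k<\ell$. The sign and digits of $c$ give a $0/1$ vector $u(c)$ with $w^Tu(c)=c$. We will use the following fact.

\smallskip
$(*)$ If $\eta^Tu=0$ for every $0/1$ vector $u$ with $w^Tu=0$, then $\eta$ is a multiple of $w$.
\smallskip

Indeed, the relations $2^k-2^k=0$ show that the entries of $\eta$ have the form $\eta_k,\eta_k,-\eta_k$. The relations $2^k+2^k-2^{k+1}=0$ then give $\eta_{k+1}=2\eta_k$.

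Consider $0/1$ quadruples $(x,u,y,\epsilon)$ whose parts have lengths $m,3\ell,m,1$. Call a quadruple {\em idle} if $\epsilon\,w^Tu\le0$ and at least one of $x,y$ is zero. Let $R'$ consist of all idle quadruples and all $(x,u(c),y,1)$ with $(x,y,c)\in R$. For every $A\in Q(R)$ we have
\begin{equation}\label{valid}
x^TAy-\epsilon\,w^Tu\ge0\quad\text{on }R'.
\end{equation}

{\em Step 2: the circuit.} The set $R'$ is the output set of a circuit with $O(gm)$ nodes. One input bit decides whether to run the circuit for $R$ or to read a quadruple from the input. In the second case the quadruple is replaced by zero unless it is idle. The condition on $w^Tu$ is tested with one addition and one comparison.

With $O(g^2)$ more nodes, let further inputs choose any two {\em colours} $\kappa<\kappa'$ in $[g]$. They are written as unit vectors, and an illegal choice is replaced by $(1,2)$. Let $\omega$ denote all the inputs so far. Every member of $R'$ occurs with every pair of colours.

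Finally add two inputs $\theta,\theta'$, and gates computing
\begin{align*}
\xi_k&=\theta\cdot([k=\kappa]\,x), & U&=\theta\cdot u,\\
\xi'_k&=\theta'\cdot([k=\kappa']\,y), & E&=\theta'\cdot\epsilon
\end{align*}
for $k\in[g]$. Here $[k=\kappa]$ is $1$ if $k=\kappa$ and $0$ otherwise. The products in parentheses are computed first, so that no other gate depends on $\theta$ or $\theta'$. The circuit still has $O(gm)$ nodes.

{\em Step 3: a face of $\BB$.} Identify $[m]$ with $\mathbb{Z}_m$. In $[n]$ reserve points $(a,i)$ for $a\in[g^2]$ and $i\in\mathbb{Z}_m$, points $\langle k,i\rangle$ for $k\in[g]$ and $i\in\mathbb{Z}_m$, and two points for each node. This takes $g^2m+O(gm)$ points, so it is possible if $c_0$ is large enough.

A {\em block} is a triple $M=(a,b,t)$ with $a\ne b$ in $[g^2]$ and $t\in\mathbb{Z}_m$. Its colour is $\chi(M)=\lceil a/g\rceil$. To $M$ we attach the $m$ disjoint $3$-cycles
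\[
(a,i)\to(b,i+t)\to\langle\chi(M),i\rangle\to(a,i),\qquad i\in\mathbb{Z}_m .
\]
Let $\Gamma$ consist of all these cycles and, for each node, the transposition of its two points. The first arc of each $3$-cycle determines $M$ and $i$, so it is private. Hence Lemma \ref{cycles} applies. A point of $V_\Gamma$ consists of a vector $z_M\in\{0,1\}^m$ for each block and a bit for each node.

An ordered pair $\pi=(M,M')$ of blocks $(a,b,t)$ and $(a',b',t')$ is {\em good} if $\chi(M)<\chi(M')$ and $a,b,a',b'$ are distinct. There are $\Pi$ good pairs, and the $2m$ cycles of a good pair are disjoint. Let $V\subseteq V_\Gamma$ be defined by three conditions.
\begin{enumerate}
\item The bits of the nodes obey the gates.
\item $z_{M,i}\,z_{M',j}=0$ for all $i,j$, whenever the distinct blocks $M,M'$ do not form a good pair in either order.
\item $\sum_{\chi(M)=k}z_M=\xi_k+\xi'_k$ for every $k\in[g]$.
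\end{enumerate}
By Observation \ref{obs} and Lemma \ref{cycles}, $\phi(V)\le\phi_n$.

Let $\omega$ produce the quadruple $(x,u,y,\epsilon)$ and the colours $\kappa,\kappa'$. Let $\pi=(M,M')$ be a good pair with these colours. Define the point $v(\omega,\pi,\theta,\theta')$ by running the circuit and putting $z_M=\theta x$ and $z_{M'}=\theta'y$, with all other blocks zero. This point lies in $V$.

Every point of $V$ has this form. By condition 2, at most one block of each colour is non-zero. By condition 3, only the colours $\kappa$ and $\kappa'$ can occur, with the values $\theta x$ and $\theta'y$. If two blocks are non-zero, they form a good pair. If fewer are, we can complete them to a good pair with the required colours, because $g\ge2$.

{\em Step 4: extreme functions on $V$.} Choose a vertex $A^\pi$ of $Q(R)$ for every good pair $\pi$, and put
\[
f=\sum_{\pi=(M,M')}z_M^TA^\pi z_{M'}-E\,w^TU .
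\]
At $v=v(\omega,\pi,\theta,\theta')$ we have
\begin{equation}\label{fvalue}
f(v)=\theta\theta'\,(x^TA^\pi y-\epsilon\,w^Tu).
\end{equation}
So $f\ge0$ on $V$ by (\ref{valid}). The idle quadruple $(0,u(-1),0,1)$ gives a point where $f=1$, whatever vertices were chosen.

Let $h$ be a polynomial of degree at most two that vanishes on the zeros of $f$ in $V$, and let $G$ be its Hessian. We can write
\[
v(\omega,\pi,\theta,\theta')=v(\omega,\pi,0,0)+\theta d+\theta'd'.
\]
The vector $d$ has the values $1,x,x,u$ in the coordinates $\theta,\xi_\kappa,z_M,U$ and is zero elsewhere. The vector $d'$ has the values $1,y,y,\epsilon$ in the coordinates $\theta',\xi'_{\kappa'},z_{M'},E$ and is zero elsewhere. By (\ref{fvalue}), $h$ vanishes when $\theta\theta'=0$. Taking the mixed second difference gives
\[
h(v)=\theta\theta'\,d^TGd'=\theta\theta'\,\Phi_\pi(x,u,y,\epsilon).
\]
Here $\Phi_\pi$ is a polynomial that depends only on $G$ and $\pi$. Its monomials are of the types
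\[
1,\ x_i,\ u_k,\ y_j,\ \epsilon,\ x_i\epsilon,\ u_ky_j,\ x_iy_j,\ u_k\epsilon .
\]
The coefficient $\eta_k$ of $u_k\epsilon$ is the entry of $G$ in position $(U_k,E)$, so it does not depend on $\pi$. Moreover, $\Phi_\pi$ vanishes at every member of $R'$ with $x^TA^\pi y=\epsilon\,w^Tu$.

Take a monomial of one of the first seven types. Set its variables to $1$ and all others to $0$. This gives an idle quadruple with $\epsilon\,w^Tu=0$, at which $\Phi_\pi$ vanishes. By induction on the degree, all these monomials have coefficient zero.

The idle quadruples $(0,u,0,1)$ with $w^Tu=0$ and the fact $(*)$ now give $\eta=-\lambda w$ for some $\lambda$. Therefore
\[
\Phi_\pi=x^TG^\pi y-\lambda\,\epsilon\,w^Tu
\]
for some matrix $G^\pi$. Whenever $(x,y,c)\in R$ is tight at $A^\pi$, we obtain $x^T(G^\pi-\lambda A^\pi)y=0$. Since $A^\pi$ is a vertex, the matrices $xy^T$ of these triples span $\mathbb{R}^{m\times m}$. Hence $G^\pi=\lambda A^\pi$ for all $\pi$, and $h=\lambda f$ on $V$. So $f$ is extreme.

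Suppose that two choices of vertices give proportional functions. Both functions take the value $1$ at a common point, so they are equal. By (\ref{fvalue}), the two choices give the same value of $x^TA^\pi y$ for every $\pi$ and every triple of $R$. The matrices $xy^T$ span $\mathbb{R}^{m\times m}$, so the choices coincide. Thus $\phi(V)\ge\nu^\Pi$. $\Box$
\end{proof}

\subsection{A Rank-One System with Many Vertices}

Our system has two sources of vertices. One is the permutohedron, as in \cite{CF}, which contributes a factor of roughly $m$ per coordinate. The other is the fact that a Boolean function of $k$ variables can have leading coefficient as large as $2^{k-1}$. This contributes roughly $\sqrt m$ per coordinate. The same growth along subsets underlies the constructions of large weights by H{\aa}stad \cite{Has} and by Alon and V\~u \cite{AV}.

Let $r\ge4$, $m=(r+1)2^r$ and $W=2^{r^2}$. Then
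\begin{equation}\label{Wlarge}
2m+2\cdot3^r\le W/4,\qquad r3^r\le W/4 .
\end{equation}
Index the rows of $A$ by the pairs $(i,Z)$ with $0\le i\le r$ and $Z\subseteq[r]$. For $i\in[r]$, $j\in[m]$ and $S\subseteq[r]$ put
\[
\alpha_{ij}(S)=\sum_{Z\supseteq S}A_{(i,Z),j},\qquad \beta_j(S)=A_{(0,S),j}.
\]
This is an invertible change of coordinates.

Let $|S|\ge2$ and $B=B_S=2^{|S|-1}$. The {\em rank} of $T\subseteq S$ is its incidence vector on $S\setminus\{\max S\}$, read as a binary number. Each rank $0,\dots,B-1$ occurs exactly once for each parity of $|S\setminus T|$. For an integer $t$ with $|t|\le B$, let ${\cal T}(S,t)$ consist of the $|t|$ subsets $T$ that have rank less than $|t|$ and satisfy $(-1)^{|S\setminus T|}={\rm sign}(t)$. Define
\[
\Lambda_{ij}(S,t)=\sum_{Z:\ Z\cap S\in{\cal T}(S,t)}A_{(i,Z),j}.
\]
By inclusion-exclusion, the terms with $Z\cap S=T$ add up to $\sum_{T\subseteq S'\subseteq S}(-1)^{|S'\setminus T|}\alpha_{ij}(S')$. Hence
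\begin{equation}\label{triangular}
\Lambda_{ij}(S,t)=t\,\alpha_{ij}(S)+\Lambda'_{ij}(S,t),
\end{equation}
where $\Lambda'_{ij}(S,t)$ is a sum of at most $3^r$ terms $\pm\alpha_{ij}(S')$ with $S'\subsetneq S$.

The system $R_r$ contains the trivial inequality $0\ge0$. For $|S|\le1$ it contains all the inequalities $\alpha_{ij}(S)\ge0$ and $\beta_j(S)\ge0$. For $|S|\ge2$ it contains
\begin{gather}
\sum_{j\in J}\big(\Lambda_{i+1,j}(S,1)+\Lambda_{ij}(S,-B)\big)\ge|J|^2,\label{perm}\\
\beta_j(S)+\sum_{i=1}^r\Lambda_{ij}(S,t_i)\ge-W^{4|S|-2}\,t^2.\label{parab}
\end{gather}
In (\ref{perm}) we take all $1\le i<r$ and $J\subseteq[m]$. In (\ref{parab}) we take all $j\in[m]$ and all integers $0\le t<B^r$, written as $t=\sum_it_iB^{i-1}$ with $0\le t_i<B$. Every left-hand side is the sum of the entries of a submatrix of $A$, so $R_r$ is a rank-one system.

The following lemma (proved in \ref{app:cost}) shows that it is cheap enough for Lemma \ref{product}.

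\begin{lemma}\label{cost}
The cost of $R_r$ is at most $r^{c_1}m$, for an absolute integer constant $c_1\ge1$.
\end{lemma}

\begin{lemma}\label{vertices}
The number $\nu$ of vertices of $Q(R_r)$ satisfies $\log\nu\ge m^2(3r/2-O(1))$.
\end{lemma}

\begin{proof}
We fix the coordinates $\alpha_{ij}(S)$ and $\beta_j(S)$ one set $S$ at a time, in order of increasing size. Throughout, we maintain $|\alpha_{ij}(S)|\le W^{4|S|}$. For $|S|\le1$ we set the coordinates to zero, which makes their inequalities tight.

Let $|S|\ge2$ and $N=W^{4|S|-4}$, and abbreviate $\alpha_{ij}(S)$ and $\beta_j(S)$ to $\alpha_{ij}$ and $\beta_j$. The numbers $\Lambda'_{ij}(S,t)$ are already fixed and have absolute value at most $3^rN$. Note that $B\ge2$ and $B^r\le W$.

For each $i<r$ choose an ordering $\rho_{i1},\dots,\rho_{im}$ of the numbers $1,3,\dots,2m-1$, and require
\begin{equation}\label{order}
\Lambda_{i+1,j}(S,1)+\Lambda_{ij}(S,-B)=\rho_{ij}\qquad\forall j.
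\end{equation}
The $k$ smallest of these numbers add up to $k^2$. So (\ref{perm}) holds, with equality on a chain of sets $J$ of sizes $1,\dots,m$. These equalities are equivalent to (\ref{order}).

By (\ref{triangular}) and (\ref{Wlarge}), condition (\ref{order}) says that $\alpha_{i+1,j}=B\alpha_{ij}+\delta_{ij}$, for fixed numbers with $|\delta_{ij}|\le WN/4$. Equivalently,
\[
\alpha_{ij}=B^{i-1}(\alpha_{1j}+\Delta_{ij}),\qquad \Delta_{ij}=\sum_{k=1}^{i-1}\delta_{kj}B^{-k},
\]
and $|\Delta_{ij}|\le WN/4$. Only $\alpha_{1j}$ and $\beta_j$ are still free.

Inequality (\ref{parab}) now reads $\beta_j+t\alpha_{1j}+\psi_j(t)\ge0$, where
\[
\psi_j(t)=W^2Nt^2+\sum_i\big(t_iB^{i-1}\Delta_{ij}+\Lambda'_{ij}(S,t_i)\big).
\]
The last sum has absolute value at most
\[
tWN/4+r3^rN\le(t+1)WN/4\le W^2N/4 .
\]
So every second difference of $\psi_j$ is at least $2W^2N-W^2N>0$. That is, $\psi_j$ is strictly convex on $\{0,\dots,B^r-1\}$.

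For each $j$ choose $\tau_j\in\{0,\dots,B^r-2\}$, and require equality in (\ref{parab}) at $t=\tau_j$ and $t=\tau_j+1$. This determines $\alpha_{1j}=\psi_j(\tau_j)-\psi_j(\tau_j+1)$ and $\beta_j$. By convexity, (\ref{parab}) then holds for all $t$. By strict convexity, different values of $\tau_j$ give different values of $\alpha_{1j}$. Also
\[
|\alpha_{1j}|+|\Delta_{ij}|\le W^2N(2\tau_j+2)\le2W^3N
\]
and $B^{i-1}\le W/2$. Hence $|\alpha_{ij}|\le W^4N=W^{4|S|}$, as required.

The inequalities for $S$ involve only coordinates of subsets of $S$, so later steps do not disturb them. The final point is feasible, and it is the only solution of the equalities we imposed. It is therefore a vertex. Different sequences of choices give different points, so
\[
\nu\ge\prod_{|S|\ge2}(m!)^{r-1}(B_S^r-1)^m .
\]

We have $\log m!\ge m(r-2)$ and $\log(B_S^r-1)\ge r(|S|-1)-1$. The last expression is negative for $|S|\le1$, so summing it over all $S$ keeps a lower bound. This gives
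\begin{align*}
\log\nu\ge{}&(2^r-r-1)(r-1)(r-2)\,m\\
&+2^r(r^2/2-r-1)\,m.
\end{align*}
As $2^r=m/(r+1)$, the two terms are $m^2(r-O(1))$ and $m^2(r/2-O(1))$. $\Box$
\end{proof}

\begin{theorem}\label{lower}
$\log\phi_n\ge\frac34n^4\log n-O(n^4\log\log n)$.
\end{theorem}

\begin{proof}
Let $n$ be large. Take the largest $r$ for which $m=(r+1)2^r$ satisfies $4r^{2c_1}m\le n$. By maximality $n/m\le r^{O(1)}$, so $r=\log n-O(\log\log n)$.

Put $g=\lfloor\sqrt{n/m}\rfloor-c_0$. Then $r^{c_1}\le g\le m$ and $(g+c_0)^2m\le n$. By Lemma \ref{cost}, we may apply Lemma \ref{product} to $R_r$.

Since $g\ge r$, we have $g^2m=n(1-O(1/r))$, and so $\Pi m^2=\frac12n^4(1-O(1/r))$. Lemma \ref{vertices} now gives
\[
\log\phi_n\ge\Pi\log\nu\ge\tfrac34n^4r-O(n^4).\qquad\Box
\]
\end{proof}

\section{Sharpness of the Lower Bound}\label{sec:upper}

We combine two known arguments. The first is the volume bound on facet numbers attributed to B\'ar\'any in \cite{KRSZ}. The second is Maurey's sampling argument, which bounds the volume of a convex hull of few short vectors; see \cite{CP} for estimates of this kind.

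\begin{lemma}\label{upper}
$\log\phi_n\le\frac34n^4\log n+\frac14n^4\log\log n+O(n^4)$.
\end{lemma}

\begin{proof}
Let $d$ be the dimension of $\BB$. Its points are symmetric matrices with $Y_{e,e'}=0$ for distinct incompatible cells. So $d\le n^2+n^2(n-1)^2/2\le n^4/2$. Project onto $d$ coordinates, chosen so that the projection is injective on the affine hull. The image $P$ is a full-dimensional zero-one polytope with $\phi_n$ facets. It has $n!$ vertices, each of length at most $n$.

Triangulate $P$ using its vertices. Every simplex has volume at least $1/d!$, and every facet of $P$ contains a facet of some simplex. Hence $\phi_n\le(d+1)\,d!\,{\rm vol}(P)$.

A point of $P$ is the mean of some distribution on the vertices. The average of $k$ independent samples has expected squared distance at most $n^2/k$ from this point. So $P$ is covered by $(n!)^k$ balls of radius $n/\sqrt k$. The unit ball has volume at most $(2\pi{\rm e}/d)^{d/2}$, and $d!\le d^d$. Therefore
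\[
\phi_n\le(d+1)\,(n!)^k\,(2\pi{\rm e}\,n^2d/k)^{d/2}.
\]
Take $k=\lceil n^3/\log n\rceil$. Then $(n!)^k=2^{O(n^4)}$, and the last factor is at most $(\pi{\rm e}\,n^3\log n)^{n^4/4}$. $\Box$
\end{proof}

Theorem \ref{lower} and Lemma \ref{upper} together give our main result.

\begin{theorem}
The number of facets of $\BB$ satisfies
\[
\log\phi_n=\tfrac34\,n^4\log n+O(n^4\log\log n).
\]
\end{theorem}

\begin{corollary}
An irredundant linear description of $\BB$ in the variables $Y$ has $n^{(3/4+o(1))n^4}$ inequalities besides the equations of the affine hull. At most $2^{O(n^3\log n)}$ of them are instances of (\ref{generic}).
\end{corollary}

\appendix

\section{Proof of Lemma \ref{avg}}\label{app:avg}

\begin{proof}
The function $h$ equals its average over the group that permutes the rows outside $I_0$ and the columns outside $J_0$. On bijections we have $z_e^2=z_e$, and $z_ez_{e'}=0$ for distinct incompatible cells. So it suffices to average the monomials $z_e$, and the monomials $z_ez_{e'}$ with $e,e'$ compatible.

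The orbits of cells are the single cells of $I_0\times J_0$, the sets $\{i\}\times(J\setminus J_0)$ for $i\in I_0$, the sets $(I\setminus I_0)\times\{j\}$ for $j\in J_0$, and the set $(I\setminus I_0)\times(J\setminus J_0)$. All line sums equal one. Hence the sum $z(O)$ of the variables in an orbit $O$ is an affine function of the variables in $I_0\times J_0$. The average of $z_e$ is a multiple of such a sum.

The group is transitive on the ordered compatible pairs in $O\times O'$, for any two orbits $O$ and $O'$. So the average of $z_ez_{e'}$ is a multiple of $z(O)z(O')$ if $O\ne O'$, and of $z(O)^2-z(O)$ if $O=O'$. Both have degree at most two. $\Box$
\end{proof}

\section{Proof of Lemma \ref{cost}}\label{app:cost}

\begin{proof}
The input consists of $m$ bits for $J$ and a short string of $O(r^2)$ bits. The short string names the type of the inequality, the set $S$, the indices $i,j$ and the digits $t_1,\dots,t_r$. Whether these are in range can be tested in time polynomial in $r$. If they are not, the circuit outputs $(0,0,0)$.

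Each entry of $x$ is computable in time polynomial in $r$ from the short string and its row label. This takes only comparisons of sets and indices, a parity test, and a comparison of a rank with a number. Each entry of $y$ is either a bit of $J$ or the result of comparing its column label with $j$. A computation in time polynomial in $r$ can be done by a circuit of size $r^{O(1)}$. So $x$ and $y$ need $r^{O(1)}m$ nodes.

The right-hand side of (\ref{parab}) has at most $4r^3$ binary digits and is computable from the short string in time polynomial in $r$. That of (\ref{perm}) needs $m$ additions of $O(r)$-bit numbers and one squaring. The total is $r^{O(1)}m$ nodes. $\Box$
\end{proof}

\section{Origin of Inequality (\ref{graphineq})}

The validity of (\ref{graphineq}) is a case of a well-known fact: in any graph, the size of a vertex set minus the number of edges inside it is at most the stability number. Koppen \cite{Kop} used this fact to obtain facets of the linear ordering polytope from stability-critical graphs; see also \cite{DFJ}. Property 1 of admissible graphs plays the role of criticality. The facets of Aurora and Tiwary \cite{AT} have the same shape, with right-hand side $1$ and with a single matching in place of $C$.

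\end{document}
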